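\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\Id}{\mathrm{Id}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{Proximal basin hopping: convergence by counting samples in one ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Lauga, Molinari and Vaiter on \textbf{Proximal Basin Hopping} (PBH) says that a fixed, large enough number of samples finds the global minimizer with high probability. We give a one-page proof, which counts the samples that fall in \textit{one ball} at \textit{one iteration}. It needs neither large deviations nor a comparison with an idealized algorithm. It also gives more: the minimizer is reached exactly, by a deterministic time, with a failure probability exponentially small in the sample size. We state two properties of the local solver that the original proof uses without listing them, and we show by counterexamples that the theorem is false if either is omitted.
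\end{abstract}

\section{Introduction}
A descent method applied to a non-convex function stops in the basin where it started, so a global method needs a way to move between basins. Consider the problem
\begin{equation}\label{eq:problem}
\text{find } x_\ast\in\argmin_{x\in\RR^d} f(x),
\end{equation}
where $f$ is continuous, its global minimizer is unique, and a local solver $T_f$ is available. For Problem~\eqref{eq:problem}, \citet{lmv} introduced Proximal Basin Hopping, which combines basin hopping \citep{wales} with a sampled proximal operator \citep{osher}. Each iteration applies $T_f$ to Gaussian samples, averages the results with Gibbs weights, and applies $T_f$ to the average. Their main result \citep[Theorem~4]{lmv} is that the iterates converge to $x_\ast$ with high probability when the number $N$ of samples is fixed and large.

Their proof, the only one we know of, passes through two idealized algorithms. A large deviation principle and several tail estimates show that the exact Gibbs average concentrates on the minimizers of a proximal potential. A variance bound for a ratio of sums then compares the sampled average with the exact one.

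\paragraph{Contributions.}
We remove both stages. Let $B$ be a ball around $x_\ast$ inside its basin, $\mu$ the gap between the global minimum and the other local minima, $\delta$ the temperature and $\gamma$ the proximal parameter. The proof compares two numbers.
\begin{enumerate}
\item The fraction of samples that \emph{suffices}: an iteration returns $x_\ast$ as soon as a fraction of order $e^{-\mu/\delta}$ of its samples lies in $B$.
\item The fraction that is \emph{expected}: once $\gamma$ passes a fixed threshold, each sample lies in $B$ with probability at least of order $e^{-\mu/(2\delta)}$.
\end{enumerate}
For small $\delta$ the second number is more than twice the first, so \textbf{the theorem reduces to one binomial tail bound}. The first estimate is a form of the quantitative Laplace principle of \citet{fkr}, which takes three lines in this setting. The argument that $\gamma$ grows is that of \citet{lmv}. App.~\ref{app:related} details these debts.

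\paragraph{Summary of theoretical results.}
The only external result in the convergence proof is Hoeffding's inequality.
\begin{itemize}
\item[1.] Approximated expectation: $x_\ast$ is reached by a time independent of $N$, with probability at least $1-e^{-2p^2N}$ for a constant $p>0$ (Theorem~\ref{th:main}). The required $N$ does not depend on the trajectory.
\item[2.] Exact expectation: the same argument gives convergence in finitely many iterations (Theorem~\ref{th:exact}).
\item[3.] Hypotheses: we drop two of the six original assumptions and half of a third. The two properties used tacitly in the original proof cannot be dropped (Proposition~\ref{prop:counter}).
\end{itemize}

\section{Assumptions on $f$ and on the local solver}\label{sec:ass}
We keep the notation of \citet{lmv}. Let $\mathcal M$ be the family of components of local minimizers, that is, of nonempty connected sets $M$ such that $M=\argmin_{\mathcal V}f$ for some open $\mathcal V\supsetneq M$. The function $f$ is constant on each of them, and $\mathcal M_\ast$ denotes their union.

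\begin{assumption}\label{ass:f}
The function $f:\RR^d\to\RR$ is continuous, and $f(z)\geq C_1\|z\|^\alpha-C_2$ for some $C_1,C_2,\alpha>0$ and all $z$. Each compact set meets finitely many elements of $\mathcal M$.
\end{assumption}

\begin{assumption}\label{ass:gap}
The global minimizer $x_\ast$ is unique, and there is $\mu>0$ with $f(z)>f(x_\ast)+\mu$ for all $z\in\mathcal M_\ast\setminus\{x_\ast\}$.
\end{assumption}

\begin{assumption}\label{ass:T}
The map $T_f:\RR^d\to\RR^d$ is measurable, and $Z:=\{y:T_f(y)\notin\mathcal M_\ast\}$ has Lebesgue measure zero.
\end{assumption}

These are contained in Assumptions 1, 2, 3 and 6 of \citet{lmv}. We do not need their Assumption~4 (continuity of $T_f$ inside the basins), their Assumption~5 (regularity of the basins and of the potential), or the upper bound on $f$ in their Assumption~6.

The original proof relies on two more properties. It asserts that the basin of $x_\ast$ contains a ball around $x_\ast$. It also bounds the number of strict decreases of $f(x_k)$ by counting components of $\mathcal M$. That count ignores the iterations whose average falls in $Z$, a case which is mentioned there but not treated. We make both properties explicit, writing $x_0$ for the initial point.

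\begin{assumption}\label{ass:tacit}
\textup{(a)} There is $r>0$ such that $T_f=x_\ast$ on the closed ball $B$ of center $x_\ast$ and radius $r$.

\textup{(b)} On the null set $Z$, the function $f\circ T_f$ takes finitely many values below $f(x_0)$.
\end{assumption}

Part (b) is vacuous for a solver that always returns a local minimizer, and part (a) then holds whenever the solver does not increase $f$ (App.~\ref{app:ass}). If either part is omitted, the theorem is false even under all six original assumptions (Proposition~\ref{prop:counter}). Theorem~\ref{th:main} also says what remains true without (b).

Adding a constant to $f$ does not affect the algorithm, so from now on $f(x_\ast)=0$.

\section{Proposed analysis}\label{sec:main}
Algorithm~\ref{alg} restates \citep[Algorithm~2]{lmv}. A fixed sample size corresponds to $C=1$. Taking $\rho_k=\mathcal N(x_k,\delta_k\gamma_k\Id)$ in place of the empirical measure gives exact expectation PBH \citep[Algorithm~1]{lmv}. The convergence proofs are in App.~\ref{app:proofs}.

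\begin{algorithm}[H]
\caption{Proximal basin hopping with approximated expectation}\label{alg}
\begin{algorithmic}[1]
\Require $x_0\in\RR^d$, $1<\eta_1<\eta_2$, $\gamma_0>0$, $\delta_0>0$, $C\geq1$, an integer $N\geq1$
\For{$k=0,1,\dots$}
\State $\rho_k\gets$ empirical measure of $N_k=\lceil C^kN\rceil$ fresh independent samples of $\mathcal N(x_k,\delta_k\gamma_k\Id)$
\State $m_k\gets \int T_f(y)\,e^{-f(T_f(y))/\delta_k}\,\rho_k(dy)\Big/\int e^{-f(T_f(y))/\delta_k}\,\rho_k(dy)$
\State $x_{k+1}\gets T_f(m_k)$ if $f(T_f(m_k))\leq f(x_k)$, and $x_{k+1}\gets x_k$ otherwise
\State $\gamma_{k+1}\gets\gamma_k$ if $f(x_{k+1})<f(x_k)$, and $\gamma_{k+1}\gets\eta_1\gamma_k$ otherwise
\State $\delta_{k+1}\gets\delta_k/\eta_2$
\EndFor
\end{algorithmic}
\end{algorithm}

The parameters $x_0,\gamma_0,\delta_0,\eta_1,\eta_2$ are arbitrary and fixed. We call iteration $k$ \emph{improving} if $f(x_{k+1})<f(x_k)$, and we let $D$ be the total number of improving iterations. We track the fraction of samples in $B$ and its conditional mean,
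\[
h_k:=\rho_k(B),\qquad q_k:=\mathcal N(x_k,\delta_k\gamma_k\Id)(B).
\]
Three positive constants appear, the first two being finite by the growth bound in Assumption~\ref{ass:f}:
\[
A:=\sup_{z\in\RR^d}\|z-x_\ast\|\,e^{-(f(z)-\mu)/\delta_0},\qquad
R:=r+\sup_{f(z)\leq f(x_0)}\|z-x_\ast\|,\qquad
c:=\frac{\mathrm{vol}(B)}{(2\pi\delta_0\gamma_0)^{d/2}}.
\]
The first lemma gives the fraction that suffices.

\begin{lemma}\label{lm:enough}
Suppose that Assumptions \ref{ass:f}--\ref{ass:T} and \ref{ass:tacit}(a) hold. Almost surely, if $h_k\geq (A/r)\,e^{-\mu/\delta_k}$, then $x_j=x_\ast$ for all $j>k$.
\end{lemma}

The second gives the fraction that is expected. Its exponent is half as large.

\begin{lemma}\label{lm:expected}
Suppose that Assumptions \ref{ass:f}--\ref{ass:T} and \ref{ass:tacit}(a) hold. If $\gamma_k\geq R^2/\mu$, then $q_k\geq c\,e^{-\mu/(2\delta_k)}$.
\end{lemma}

\subsection{Convergence with approximated expectation.}
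Every iteration that does not improve increases $\gamma$. So there is a deterministic iteration at which Lemma~\ref{lm:expected} applies and provides twice what Lemma~\ref{lm:enough} requires. Only the samples of that iteration need to be examined.

\begin{theorem}{\textbf{Convergence of PBH with finitely many samples.}}\label{th:main}
Suppose that Assumptions \ref{ass:f}--\ref{ass:tacit} hold. There exist $K\in\mathbb N$ and $p>0$ such that, for all $N\geq1$ and $C\geq1$, the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:main}
\PP\left(x_k=x_\ast\text{ for all }k>K\right)\geq1-e^{-2p^2N}.
\end{equation}
Without Assumption~\ref{ass:tacit}(b), this remains true if $\gamma_0\geq R^2/\mu$. For any $\gamma_0$ and any $J\in\mathbb N$, it remains true with $\PP(D>J)$ subtracted from the right-hand side, $K$ and $p$ then depending on $J$.
\end{theorem}

For $C=1$ this gives \citep[Theorem~4]{lmv}: the iterates converge to $x_\ast$ with probability at least $1-\varepsilon$ once $N\geq\log(1/\varepsilon)/(2p^2)$. For $C>1$ it gives \citep[Theorem~3]{lmv}, read as a statement with high probability. The almost sure reading of that theorem is false, by Proposition~\ref{prop:counter}(iii).

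\subsection{Convergence with exact expectation.}
Here $h_k=q_k$, and the tail bound is not needed. We obtain \citep[Theorem~2]{lmv}, with convergence in finite time.

\begin{theorem}{\textbf{Finite convergence of exact expectation PBH.}}\label{th:exact}
Suppose that Assumptions \ref{ass:f}--\ref{ass:tacit} hold. There exists $K\in\mathbb N$ such that the iterates of exact expectation PBH satisfy $x_k=x_\ast$ for all $k>K$.
\end{theorem}

\subsection{Necessity of the two solver properties.}
The samples avoid the null set $Z$ almost surely, but their weighted average need not. A long run of tiny improvements inside $Z$ can then keep $\gamma$ frozen while the sampling variance collapses. This is the mechanism behind item (ii) below. The examples are constructed in App.~\ref{app:counter} and play no part in the convergence proof.

\begin{proposition}\label{prop:counter}
There are a function $f$ on $\RR^2$, parameters $x_0,\gamma_0,\eta_1,\eta_2$, and three solvers, each satisfying Assumptions 1--6 of \citet{lmv}, such that the following hold for every $\delta_0\in(0,1]$ and every $N\geq1$.
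\begin{itemize}
\item[(i)] The first solver satisfies Assumption~\ref{ass:tacit}(b), and the iterates never converge to $x_\ast$.
\item[(ii)] The second satisfies Assumption~\ref{ass:tacit}(a) and $f\circ T_f\leq f$. For $C=1$, $\PP(x_k\to x_\ast)\leq1/50$. Exact expectation PBH does not converge to $x_\ast$ either.
\item[(iii)] The third satisfies all of Assumption~\ref{ass:tacit}, and $\PP(x_k\to x_\ast)<1$ for every $C\geq1$.
\end{itemize}
\end{proposition}

\begin{remark}
On the event in \eqref{eq:main} we have $D\leq K+1$. Without Assumption~\ref{ass:tacit}(b), the last part of Theorem~\ref{th:main} therefore gives an exact criterion: as $N\to\infty$, the time needed to reach $x_\ast$ is bounded in probability if and only if $D$ is.
\end{remark}

\section{Conclusion and limitations}
\paragraph{Conclusion.}
PBH converges because, for large $\gamma$, the Gibbs weights favor the global basin by more than the Gaussian penalizes it. This can be checked directly on the samples, with no knowledge of the other basins.

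\paragraph{Limitations.}
The constant $p$ is explicit, but it is exponentially small in $1/\delta_K$ and depends on the dimension through $c$. The bound therefore does not explain the good results that \citet{lmv} report with very few samples. Our argument does not describe the limit of the average for small $\gamma$, which their large deviation analysis does. Like theirs, our theorems concern exact local solvers.

\appendix
\section{Related works}\label{app:related}

\paragraph{Proximal basin hopping.}
From \citet{lmv} we take the algorithm, the setting, and the observation that non-improving iterations push $\gamma$ past a threshold of the form $(\text{distance})^2/\mu$. Their Appendix~B, on implementation, has two relatives of our lemmas: a condition on $\delta$, depending on $N$ and on the samples, under which an iteration returns the best sampled minimizer, and a formula for the probability that a sample hits a ball. Their convergence proof uses neither. Lemma~\ref{lm:enough} asks for a fraction of the samples rather than for one sample, which is what lets us fix the iteration $K$ before choosing $N$.

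\paragraph{Quantitative Laplace principles.}
\citet[Proposition~4.5]{fkr} bound the distance from a Gibbs average to the minimizer in terms of the mass of a small ball, and then bound this mass from below. Our two lemmas follow that pattern. A version for finitely many particles appears in \citep[Lemma~3.19]{bm}. For PBH the estimate is shorter, because $T_f$ collapses the ball to a point and leaves a gap in the values. No splitting into near and far regions is needed, and no moment of the measure appears.

\paragraph{Gibbs averages without a local solver.}
With $T_f=\Id$, the averaging step is the sampled proximal operator of \citet{osher}, used for global optimization by \citet{zhang}. It is also known as consensus hopping or model predictive path integral control. \citet{fhkm} and \citet{fb} prove finite-sample guarantees for that iteration, at fixed temperature and variance. Both analyze the exact expectation first and then control the sampling error. The proof below makes no such comparison.

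\section{Discussion of the assumptions}\label{app:ass}
If $T_f$ always returns a point of $\mathcal M_\ast$, then $Z$ is empty and Assumption~\ref{ass:tacit}(b) holds. If also $f\circ T_f\leq f$, take a ball around $x_\ast$ on which $f\leq\mu$. By Assumption~\ref{ass:gap}, $T_f=x_\ast$ on this ball, which is Assumption~\ref{ass:tacit}(a).

Assumption~\ref{ass:tacit}(b) also allows solvers that can stop at saddle points. It holds whenever $T_f$ returns critical points and $f$ has finitely many critical values below $f(x_0)$, for instance when $f$ is a coercive Morse function.

\section{Proofs of Section \ref{sec:main}: Proposed analysis}\label{app:proofs}

\paragraph{Proof of Lemma \ref{lm:enough}.}
\begin{proof}
For $z\in\mathcal M_\ast\setminus\{x_\ast\}$ we have $f(z)>\mu$. Since $\delta_k\leq\delta_0$,
\[
\|z-x_\ast\|\,e^{-f(z)/\delta_k}=e^{-\mu/\delta_k}\,\|z-x_\ast\|\,e^{-(f(z)-\mu)/\delta_k}\leq A\,e^{-\mu/\delta_k},
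\]
and this bound is trivial for $z=x_\ast$. Almost surely $\rho_k(Z)=0$, so it applies to $z=T_f(y)$ for $\rho_k$-almost every $y$. The points of $B$ have weight $1$, hence
\[
\|m_k-x_\ast\|\leq\frac{\int\|T_f(y)-x_\ast\|\,e^{-f(T_f(y))/\delta_k}\,\rho_k(dy)}{\int e^{-f(T_f(y))/\delta_k}\,\rho_k(dy)}\leq\frac{A\,e^{-\mu/\delta_k}}{h_k}\leq r.
\]
Thus $T_f(m_k)=x_\ast$. Being the unique global minimizer, this point is accepted and never left.
\end{proof}

\paragraph{Proof of Lemma \ref{lm:expected}.}
\begin{proof}
Let $y\in B$. We have $\|y-x_k\|\leq R$ because $f(x_k)\leq f(x_0)$, and $\delta_k\gamma_k\leq\delta_0\gamma_0$ because $\eta_1<\eta_2$. So the Gaussian density at $y$ is at least
\[
(2\pi\delta_0\gamma_0)^{-d/2}\,e^{-R^2/(2\delta_k\gamma_k)}\geq(2\pi\delta_0\gamma_0)^{-d/2}\,e^{-\mu/(2\delta_k)}.
\]
Integrating over $B$ gives the claim.
\end{proof}

\paragraph{Proof of Theorem \ref{th:main}.}
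We use the inequality of \citet[Theorem~1]{hoeffding}: if $h$ is the average of $n$ independent Bernoulli variables of mean $q$, then $\PP(h\leq q-t)\leq e^{-2nt^2}$ for all $t>0$.\footnote{Chebyshev's bound $1/(4nt^2)$ is enough for convergence with high probability.}
\begin{proof}
Let $J\in\mathbb N$. The sequence $\delta_k=\delta_0\eta_2^{-k}$ is deterministic and tends to $0$, so we can fix $K$, independent of $N$ and $C$, such that
\[
\gamma_0\,\eta_1^{K-J}\geq\frac{R^2}{\mu}
\qquad\text{and}\qquad
p:=\frac c2\,e^{-\mu/(2\delta_K)}\geq\frac Ar\,e^{-\mu/\delta_K}.
\]
The event $G:=\{\gamma_K\geq R^2/\mu\}$ is determined by iterations $0,\dots,K-1$. Given these iterations, $h_K$ is the average of $N_K\geq N$ independent Bernoulli variables of mean $q_K$. On $G$, Lemma~\ref{lm:expected} gives $q_K\geq2p$, so $h_K<p$ has conditional probability at most $e^{-2p^2N}$. When $h_K\geq p$, Lemma~\ref{lm:enough} applies. Therefore
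\[
\PP\left(x_k=x_\ast\text{ for all }k>K\right)\geq\PP(G)-e^{-2p^2N}.
\]
If $D\leq J$, at least $K-J$ of the first $K$ iterations multiply $\gamma$ by $\eta_1$, so $G$ occurs. If $\gamma_0\geq R^2/\mu$, then $G$ always occurs. This proves the two claims made without Assumption~\ref{ass:tacit}(b).

Finally, under Assumption~\ref{ass:tacit}(b), take for $J$ the number of values of $f\circ T_f$ below $f(x_0)$. It is finite: $Z$ contributes finitely many, and the compact set $\{f\leq f(x_0)\}$ meets finitely many $M\in\mathcal M$. Each improving iteration reaches a new one of these values. Hence $D\leq J$ always, and \eqref{eq:main} follows.
\end{proof}

\paragraph{Proof of Theorem \ref{th:exact}.}
\begin{proof}
Take the same $J$, $K$ and $p$. Again $D\leq J$, so $\gamma_K\geq R^2/\mu$. Lemma~\ref{lm:expected} gives $h_K=q_K\geq2p$, and Lemma~\ref{lm:enough} concludes.
\end{proof}

\section{Additional results: counterexamples}\label{app:counter}

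\paragraph{Proof of Proposition \ref{prop:counter}.}
\begin{proof}
On $\RR^2$, take
\[
x_\ast=(3,0),\quad f(z)=\min\{1+\|z\|,\ \|z-x_\ast\|\},\quad x_0=(\tfrac12,0),\quad\gamma_0=\tfrac1{100},\quad\eta_1=2,\quad\eta_2=32.
\]
The local minimizers are $x_\ast$ and the origin, with values $0$ and $1$, and $\|z\|-3\leq f(z)\leq(1+\|z\|)^2$. Each solver below is Borel and constant on each of its two basins. The basins cover the plane up to a null set, and each lies in the closure of its interior. Hence Assumptions 1--6 of \citet{lmv} hold.

\medskip\noindent\textit{(i)} Let $T_f(z)=x_\ast$ if $z_1>4$, and $T_f(z)=0$ otherwise. Every $m_k$ lies on the segment $[0,x_\ast]$, so $x_k=0$ for all $k\geq1$.

\medskip\noindent\textit{(ii)} Let $H=\{z_1>1\}$ and $Z=(0,1]\times\{0\}$. Set $T_f(z)=x_\ast$ on $H$, $T_f(z)=z$ on $Z$, and $T_f(z)=0$ elsewhere. Assumption~\ref{ass:tacit}(a) holds, and $f\circ T_f\leq f$ because $f\geq1$ outside $H$.

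In the rest of this proof, $h_k$ and $q_k$ refer to $H$ instead of $B$. Almost surely no sample lies in $Z$, so $m_k=(u_k,0)$ with
\[
u_k=\frac{3h_k}{h_k+(1-h_k)e^{-1/\delta_k}},\qquad h_k\leq u_k\leq3e^{1/\delta_k}h_k.
\]
Note that $f(t,0)=1+t$ on $[0,1]$. Until $x_\ast$ is reached, which requires some $u_k>1$, we thus have $x_k=(t_k,0)$ with $t_0=1/2$ and $t_{k+1}=\min\{t_k,u_k\}$. During that time $q_k=\PP(\xi>s_k)$, where $\xi$ is standard normal and
\[
s_k=\frac{1-t_k}{\sqrt{\delta_k\gamma_k}},\qquad s_0\geq5,\qquad s_{k+1}\geq4s_k.
\]
For $s\geq5$ we have $e^{-s^2}\leq\PP(\xi>s)\leq e^{-s^2/2}$, the lower bound coming from integration over $[s,s+1]$. So, until $x_\ast$ is reached,
\begin{equation}\label{eq:q}
q_k\leq e^{-12\cdot16^k}\qquad\text{and}\qquad q_{k+1}\leq q_k^8.
\end{equation}

Call iteration $k$ \emph{atypical} if $x_k\neq x_\ast$ and either $h_k>\sqrt{q_k}$, or both $Nq_k^2>1$ and $h_k<q_k^2$. Given the past, the first case has probability at most $\sqrt{q_k}$ by Markov's inequality. The second forces $h_k<q_k/2$, so by Chebyshev's inequality it has probability at most $4/(Nq_k)\leq4q_k$. The probability that some iteration is atypical is therefore at most $5\sum_{k\geq0}e^{-6\cdot16^k}<1/50$.

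Suppose that no iteration is atypical, and consider the property
\[
(P_k):\qquad x_k\neq x_\ast,\qquad\gamma_k=\gamma_0,\qquad t_k\geq q_k^{1/4}.
\]
By \eqref{eq:q}, $(P_0)$ holds. Under $(P_k)$ we have $s_k^2\geq25/\delta_k$, hence $q_k^{1/4}\leq e^{-3/\delta_k}$. Since $\delta_k\leq1$,
\[
u_k\leq3e^{1/\delta_k}\sqrt{q_k}\leq3e^{-2/\delta_k}q_k^{1/4}<t_k.
\]
So iteration $k$ is improving, $t_{k+1}=u_k$ and $\gamma_{k+1}=\gamma_0$. If moreover $Nq_k^2>1$, then $t_{k+1}\geq h_k\geq q_k^2\geq q_{k+1}^{1/4}$, and $(P_{k+1})$ holds.

By \eqref{eq:q}, this induction reaches an index $k$ with $Nq_k^2\leq1$ and $x_{k+1}\neq x_\ast$. For every $j>k$ with $x_j\neq x_\ast$, the integer $Nh_j$ is then at most $N\sqrt{q_j}\leq Nq_k^4<1$. Thus $h_j=0$ and $x_{j+1}=0$. By induction, $x_j=0$ for all $j\geq k+2$.

With exact expectation, $h_k=q_k$ lies in $[q_k^2,\sqrt{q_k}]$ at every step. The same induction gives $(P_k)$ for all $k$, so the iterates stay in $[0,\frac12]\times\{0\}$.

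\medskip\noindent\textit{(iii)} Let $T_f=x_\ast$ on $H$ and $T_f=0$ elsewhere. As long as no sample has fallen in $H$, we have $x_k\in\{x_0,0\}$ and $\delta_k\gamma_k\leq16^{-k}/100$, so $q_k\leq e^{-12\cdot16^k}$. The probability that no sample ever falls in $H$ is thus at least $\prod_{k\geq0}(1-e^{-12\cdot16^k})^{N_k}$. This is positive because $\sum_kN_ke^{-12\cdot16^k}<\infty$. On that event, $x_k=0$ for all $k\geq1$.
\end{proof}

\end{document}
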